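# TRIAD: Counting the Byzantine Workers That Compression Costs in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning systems compress the workers' gradients to save bandwidth, and aggregate them robustly because some workers may be Byzantine. Zhu and Ling observed that the geometric median handles compressed gradients badly. Their method and its successors therefore store one vector per worker, so that the compression noise fades over many rounds. We ask what compression costs when nothing is stored, and we measure the cost in Byzantine workers.

With $W$ workers of which $B$ are Byzantine, no rule can guarantee a squared error below $B/(W-2B)$ times the variance of the regular vectors. We prove that for rand-$k$ sparsification in a random basis, with variance parameter $\delta$ and in high dimension, the optimal factor is of order
$$\frac{B+\delta}{W-2B-\delta}.$$
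Compression is thus worth $\delta/2$ additional Byzantine workers. The bound holds whenever $W-2B\ge\delta+2$, and every linear compressor fails when $W-2B\le\delta$. When $\delta$ is at most a small constant times $W$, it is attained in polynomial time with three geometric medians and one eigenvector. In that range, a second exchange of three bits per worker restores tolerance to every $B<W/2$. The resulting learning method keeps no per-worker state and converges at the rate of uncompressed gradient descent.

## 1 Introduction

In federated learning, a master node trains a model by repeatedly collecting gradients from many workers. The gradients are long, so the workers compress them. Some workers may send arbitrary messages, so the master node replaces the mean by a robust rule such as the geometric median.

The two measures interfere. Zhu and Ling [1] bound the error of the geometric median of compressed vectors. Their bound contains the term $\delta G^2$, where $\delta$ is the variance parameter of the compressor and $G$ bounds the gradients. Their algorithm BROADCAST removes this term by compressing differences from a vector stored for each worker. Later methods keep such a table and improve the rates [3–6]. With a constant fraction of Byzantine workers, the leading guarantees for unbiased compression [4, 5] still need about $1+\delta$ times as many rounds as uncompressed gradient descent. This cancels the saving in bandwidth.

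We return to the setting of Lemma 1 of [1], in which each worker sends one compressed vector and the master node has no history. Without compression, a majority of one regular worker suffices for robustness. *How much of that majority does compression use up, and what error can be guaranteed with the rest?*

We answer this with a rule named TRIAD (Three Robust medIans And Duels). It rests on one observation: to move the geometric median far, the Byzantine workers must all pull in nearly the same direction, and an eigenvector then separates most of them from the regular workers. The contributions are the following.

- We determine the breakdown point of linearly compressed aggregation to within one worker. The margin $W-2B\ge\delta+1$ is necessary, and $W-2B\ge\delta+2$ is sufficient even when all regular vectors differ.
- For rand-$k$ in a random basis, we determine the minimax error up to absolute constants, all the way to this threshold.
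- We attain that error in polynomial time when $1+\delta\le c_0W$, for an absolute constant $c_0$. We also prove that the natural convex decoder needs a much larger margin, of order $\sqrt{(1+\delta)W}$.
- We show that three extra bits per worker, sent in a second exchange, remove the loss of margin.

### 1.1 Related Works

**Robust learning with compression.** BROADCAST [1] adds gradient difference compression to the variance-reduced geometric median method of [2]. Byz-VR-MARINA [3], Byz-DASHA-PAGE [4], RoSDHB [5] and the double momentum method of [6] maintain a full-length gradient estimate for each worker and pass these estimates to an uncompressed robust rule. We change the rule itself. The uncompressed lower bound $B/(W-2B)$ is from [7].

**Coding and robust regression.** When the regular workers hold *identical* vectors, our problem is error correction, and $W-2B\ge1+\delta$ is the Singleton bound. Solon [8] attains this bound by assigning redundant gradients and decoding algebraically, and [9] also combines redundancy with compression. The same counting gives the maximal breakdown point in regression [10] and the limit of secure state estimation [11]. We claim no novelty for the location of the threshold in that noiseless case.

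Our workers have no redundancy, so the decoder must be stable under heterogeneity. Trimmed least squares [10] is stable, but it searches over subsets. Its usual analysis by smallest singular values, as for erasure-robust frames [16], gives an error factor of order $W/(\sqrt{W-2B}-\sqrt{1+\delta})^2$. Near the threshold this exceeds ours by a factor of order $\delta$. Convex decoders [11–15] are efficient and stable, and the positive half of our Theorem 2 is their standard argument. They do not reach the threshold. We know of no earlier efficient decoder that is stable at the threshold, and of no earlier decoder with the optimal error there.

**Borrowed ideas.** Splitting a sample along a leading eigenvector comes from list-decodable estimation [17]; see [18] for regression with batches. That the geometric median objective has at most one flat direction is central to [19]. Our rule for choosing the winner of the duels is the tournament of [20]. Pruning a short list with a little side information is known in coding theory [21, 22].

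## 2 Problem Formulation

The set $\mathcal W$ of $W$ workers consists of a set $\mathcal R$ of $R$ regular workers and a set $\mathcal B$ of $B<W/2$ Byzantine workers. The master node does not know the partition. We call $M:=W-2B$ the *margin*. The learning goal is to find the minimizer $x^*\in\mathbb R^p$ of $f:=\frac1R\sum_{\omega\in\mathcal R}f_\omega$.

### 2.1 Robust Aggregation of Compressed Vectors

In one round, each regular worker holds a vector $g_\omega\in\mathbb R^p$. Define
$$\bar g:=\frac1R\sum_{\omega\in\mathcal R}g_\omega,\qquad s^2:=\frac1R\sum_{\omega\in\mathcal R}\|g_\omega-\bar g\|^2.$$
Each worker sends $k$ real numbers. The master node seeks $\hat z$ with $\|\hat z-\bar g\|^2\le\kappa s^2$, for a factor $\kappa$ as small as possible. No bound on the norms of the $g_\omega$ is assumed.

### 2.2 Compressors

**Definition 1 (Linear compressor).** A linear compressor is a family of random matrices $A_\omega\in\mathbb R^{k\times p}$, drawn independently of $\mathcal R$ and of the regular vectors, and known to everyone. A regular worker sends $y_\omega=A_\omega g_\omega$. A Byzantine worker sends any $y_\omega\in\mathbb R^k$, chosen after seeing all matrices and all regular vectors. The *Gaussian compressor* has independent $N(0,1/k)$ entries.

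The matrices can be generated from a shared seed. We take the compression ratio $r:=p/k$ to be an integer and set
$$\delta:=r-1.$$
Let $P_\omega$ project onto the row space of $A_\omega$. For the Gaussian compressor, sending $y_\omega$ is equivalent to sending $\mathcal Q(g_\omega)=rP_\omega g_\omega$, which is rand-$k$ sparsification in a uniformly random basis. Like ordinary rand-$k$, it satisfies $E\mathcal Q(g)=g$ and $E\|\mathcal Q(g)-g\|^2=\delta\|g\|^2$. Hence $\delta$ has the same meaning as in [1].

For $U\subseteq\mathcal W$, we write $A_U$ and $y_U$ for the stacked matrices and messages. We set $n_\omega:=y_\omega-A_\omega\bar g$ and stack it in the same way. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.3 Assumptions

**Assumption 1 (High dimension).** $k\ge C_0W$, for a sufficiently large absolute constant $C_0$.

**Assumption 2 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex and has $L$-Lipschitz gradients.

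**Assumption 3 (Bounded outer variation).** $\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Assumption 1 says that the model is large compared with the number of workers. The other two are used only in Theorem 5.

## 3 Cost of Compression in Robust Aggregation

We first examine the vanilla rule of [1], and then give limits that apply to every rule. The proofs are in Appendix A.

### 3.1 Geometric Median of Compressed Vectors

**Lemma 1 (Stalling of the vanilla rule).** Let the $P_\omega$ be independent random orthogonal projections with $EP_\omega=I/r$. Suppose that the regular workers send $rP_\omega g_\omega$ and that $B\ge1$ Byzantine workers send zero. Then the geometric median of the messages is zero with probability at least $1-(R+R^2/r)/B^2$.

So order $W/\sqrt r+\sqrt W$ Byzantine workers can cancel the update, whatever the regular vectors are.

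### 3.2 Limits for Every Aggregation Rule

**Theorem 1 (Lower bounds).** Fix a linear compressor and any aggregation rule, which may be randomized and may know $B$.

1. If $W-2B\le\delta$, then for every $D>0$ there are an instance with $s=0$ and an attack such that $\|\hat z-\bar g\|\ge D$ with probability at least $1/3$.
2. If $B\ge1$, there are an instance with $s>0$ and an attack such that, with probability at least $1/100$,
$$\|\hat z-\bar g\|^2\ge c\,\frac{B+\delta}{W-2B}\,s^2.$$
3. If, in addition, the compressor is Gaussian, Assumption 1 holds and $W-2B\ge\delta+2$, then the denominator in part 2 can be replaced by $W-2B-\delta$.

In these attacks the Byzantine workers obey the compression rule and lie only about their vectors.

## 4 Reducing the Cost with a Median of Sketches

The vanilla rule treats the unreported part of a vector as zero. A better rule compares a candidate with each message only in the directions that were reported. For $U\subseteq\mathcal W$, define
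$$\operatorname{med}(U)\in\arg\min_z\sum_{\omega\in U}\|y_\omega-A_\omega z\|,\qquad \operatorname{ls}(U)\in\arg\min_z\sum_{\omega\in U}\|y_\omega-A_\omega z\|^2.$$
When every $A_\omega$ is the identity, these are the geometric median and the mean. The next theorem is proved in Appendix B.

**Theorem 2 (Margin of the median of sketches).** Consider the Gaussian compressor.

1. Under Assumption 1, if $M\ge12\sqrt{rW}$, then with probability at least $1-e^{-ck}$ we have $\|\operatorname{med}(\mathcal W)-\bar g\|\le8Ws/M$ for all Byzantine messages.
2. Fix $W,B,r$ with $r\le W$ and $M<\frac13\sqrt{rW}$. With probability tending to one as $k\to\infty$, the Byzantine workers can make $\|\operatorname{med}(\mathcal W)-\bar g\|$ arbitrarily large, even when $s=0$.

For this decoder, compression costs order $\sqrt{rW}$ workers, whereas Theorem 1 demands only order $r$.

## 5 TRIAD: Reaching Both the Optimal Margin & the Optimal Error

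TRIAD builds a short list containing an accurate point and then selects from the list. Throughout this section the compressor is Gaussian, Assumption 1 holds, and $c_0:=1/40000$. Constants have not been optimized.

### 5.1 Splitting and Duels

Let $z_0=\operatorname{med}(\mathcal W)$. Its optimality condition provides vectors $u_\omega\in\mathbb R^k$ with
$$\|u_\omega\|\le1,\qquad \langle u_\omega,y_\omega-A_\omega z_0\rangle=\|y_\omega-A_\omega z_0\|,\qquad \sum_{\omega\in\mathcal W}A_\omega^\top u_\omega=0.\tag{1}$$
The vector $A_\omega^\top u_\omega$ is the force that worker $\omega$ exerts on the median. Let $\Phi\in\mathbb R^{p\times W}$ have these forces as columns, and let $w$ be a leading unit eigenvector of $\Phi^\top\Phi$. Define
$$z_+:=\operatorname{med}(\{\omega:w_\omega>0\}),\qquad z_-:=\operatorname{med}(\{\omega:w_\omega<0\}).\tag{2}$$

**Lemma 2 (One of three medians is accurate).** Let $r\le c_0W$ and $B<W/2$. With probability at least $1-e^{-ck}$, for all Byzantine messages, one of $z_0,z_+,z_-$ is within $80s$ of $\bar g$.

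Selection is the step that uses up margin. The Byzantine workers can promote a false candidate that looks identical to the true one in the sketches of $r-1$ regular workers. We settle such disputes by a least squares fit to the workers that accept both candidates. This fit can be ill-conditioned, but the next lemma shows that the errors cannot align with its weakest directions.

**Lemma 3 (Least squares on a contaminated set).** There is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-ck}$, for all Byzantine messages and all $T\subseteq\mathcal W$ with $|T\cap\mathcal R|\ge r+1$,
$$\|\operatorname{ls}(T)-\bar g\|\le\frac{C_1\|n_T\|}{\sqrt{|T|-r}}.$$

Set $K:=8C_1+3$. The *duel* between distinct points $z$ and $z'$ uses the tolerance $\tau:=\|z-z'\|/K$ and the sets
$$S(z):=\{\omega:\|y_\omega-A_\omega z\|\le\tau\},\qquad S(z'):=\{\omega:\|y_\omega-A_\omega z'\|\le\tau\}.$$
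A contestant is *plausible* if its set has more than $(W+r)/2$ members. We say that $z$ *beats* $z'$ if $z$ is plausible and one of the following holds:

- $z'$ is not plausible;
- $z$ is strictly closer than $z'$ to $\operatorname{ls}(S(z)\cap S(z'))$.

Two points cannot beat each other, and no point beats itself.

### 5.2 TRIAD Algorithm Outline

**Algorithm 1 (TRIAD).** The master node receives $y_\omega$ from every worker and proceeds as follows.

1. *List.* If $r\le c_0W$, let $\mathcal L=\{z_0,z_+,z_-\}$ as in (1) and (2). Otherwise let $\mathcal L=\{\operatorname{ls}(U):|U|>r\}$.
2. *Duels.* For $z\in\mathcal L$, let $\operatorname{rad}(z)$ be the largest distance from $z$ to a member of $\mathcal L$ that it does not beat.
3. *Selection.* Let $\hat z$ minimize $\operatorname{rad}$ over $\mathcal L$.
4. *Optional refit.* If $B$ is known and $B+r\le W/100$, replace $\hat z$ by $\operatorname{ls}(S)$, where $S$ consists of the $W-B$ workers with the smallest residuals $\|y_\omega-A_\omega\hat z\|$.

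Steps 1–3 use neither $B$ nor $s$. When $r\le c_0W$, the algorithm solves three second-order cone programs, one eigenvector problem and at most four least squares problems. When $r>c_0W$, it takes time exponential in $W$.

### 5.3 Theoretical Analysis

**Theorem 3 (Robustness of TRIAD).** Let $W-2B\ge\delta+2$. With probability at least $1-e^{-ck}$, for all Byzantine messages, steps 1–3 return $\hat z$ with
$$\|\hat z-\bar g\|^2\le C\,\frac{W}{W-2B-\delta}\,s^2.\tag{3}$$
If $B$ is known, the output after step 4 satisfies
$$\|\hat z-\bar g\|^2\le C\,\frac{B+\delta+1}{W-2B-\delta}\,s^2.\tag{4}$$

Lemmas 2 and 3 and Theorem 3 are proved in Appendix C. For $B\ge1$, bound (4) matches Theorem 1(3). The optimal factor for the Gaussian compressor is therefore of order $B'/(W-2B')$ with $B'=B+\delta/2$. By Theorem 1(2), no other linear compressor improves on it by more than a constant when $M\ge2r$.

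The loss of margin arises because the master node must decide after a single exchange. Suppose that it may broadcast $z_0,z_+,z_-$ and ask each worker, for each of the three pairs, which point is closer to that worker's vector.

**Theorem 4 (Three bits of feedback).** Let $r\le c_0W$ and $B<W/2$, and decide each duel by a strict majority of these votes. Then (3) and (4) hold, with the same probability, with $W-2B$ as the denominator.

The proof is in Appendix D. For learning, take $g_\omega^t=\nabla f_\omega(x^t)$, draw fresh matrices in each round, and update $x^{t+1}=x^t-\gamma\hat z^t$.

**Theorem 5 (Convergence of TRIAD).** Suppose that Assumptions 1–3 and the conditions of Theorem 3 or Theorem 4 hold, and let $\kappa$ be the corresponding factor multiplying $s^2$. If $\gamma\le1/L$, then with probability at least $1-te^{-ck}$,
$$\|x^t-x^*\|^2\le(1-\gamma\mu)^t\Delta_1+\Delta_2,$$
where $\Delta_2:=\kappa\sigma^2/\mu^2$ and $\Delta_1:=\|x^0-x^*\|^2-\Delta_2$.

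The proof is at the end of Appendix C.

**Remark 1.** The step size does not depend on $\delta$. With full local gradients, the guarantee of Byz-DASHA-PAGE [4] requires a step size smaller by a factor of order at least $1+\delta(R^{-1/2}+\sqrt{B/M})$. For RoSDHB [5] the factor is of order $1+\delta$. For $B\ge1$ and $\delta\le\min\{B,M/2\}$, TRIAD with step 4 avoids this slowdown and keeps the optimal factor $\kappa=O(B/M)$. The guarantee of BROADCAST, which uses one sample per round, requires $\delta(W/M)^2=O(\mu^2/L^2)$ and has a factor of order $(W/M)^2$.

**Remark 2.** Exact medians are not needed. Suppose that each median objective is minimized to within $\epsilon$, and that the middle equalities in (1) hold up to a total deficit of $\epsilon$. Then the term $4Ws$ in the proofs of Lemmas 2 and 6 becomes $4Ws+\epsilon$. Theorems 3 and 4 therefore hold with $s+\epsilon/W$ in place of $s$.

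## 6 Conclusions

In one exchange and without stored state, compression with parameter $\delta$ costs $\delta/2$ Byzantine workers. This describes the breakdown point to within one worker and the error to within a constant factor.

The results are theoretical, and we report no experiments. The lower bounds concern linear compressors, and communication is counted in real numbers. The Gaussian compressor takes $kp$ multiplications per worker. Three questions remain open: the boundary case $W-2B=\delta+1$, an efficient decoder at the exact threshold when $r>c_0W$, and the extension to fast structured transforms.

## References

[1] H. Zhu and Q. Ling, "BROADCAST: Reducing both stochastic and compression noise to robustify communication-efficient federated learning," arXiv:2104.06685, 2021.

[2] Z. Wu, Q. Ling, T. Chen, and G. B. Giannakis, "Federated variance-reduced stochastic gradient descent with robustness to Byzantine attacks," *IEEE Trans. Signal Processing*, 2020.

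[3] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines," *ICLR*, 2023.

[4] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," *AISTATS*, 2024.

[5] D. Gupta, A. Honsell, C. Xu, N. Gupta, and G. Neglia, "Reconciling communication compression and Byzantine-robustness in distributed learning," arXiv:2508.17129, 2025.

[6] Y. Li, C. Liu, and Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," arXiv:2603.15144, 2026.

[7] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[8] L. Chen, L. Chen, H. Wang, S. Davidson, and E. Dobriban, "Solon: Communication-efficient Byzantine-resilient distributed training via redundant gradients," arXiv preprint, 2021.

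[9] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, "Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding," arXiv:2603.28780, 2026.

[10] P. J. Rousseeuw and A. M. Leroy, *Robust Regression and Outlier Detection*, Wiley, 1987.

[11] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automatic Control*, 2014.

[12] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Information Theory*, 2005.

[13] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," *STOC*, 2007.

[14] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Processing*, 2009.

[15] N. Roy et al., "Tight convergence rates for online distributed linear estimation with adversarial measurements," arXiv:2604.06282, 2026.

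[16] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," *Linear Algebra and its Applications*, 2012.

[17] I. Diakonikolas, D. M. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," *STOC*, 2018.

[18] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," *ICML*, 2023.

[19] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford, "Geometric median in nearly linear time," *STOC*, 2016.

[20] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Annals of Statistics*, 2019.

[21] V. Guruswami, "List decoding with side information," *IEEE Conference on Computational Complexity*, 2003.

[22] S. Jaggi et al., "Resilient network coding in the presence of Byzantine adversaries," *IEEE Trans. Information Theory*, 2008.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

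[24] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

## Appendix A: Analysis of the Cost of Compression

We begin with the Gaussian estimates used throughout. The symbol $G^+$ denotes the pseudoinverse.

**Lemma 4** ([23, Theorem II.13], [24, Propositions 10.1, 10.3, 10.4])**.** Let $G$ be an $N\times n$ standard Gaussian matrix and let $t\ge0$.

- **(G1)** Each of the bounds $\|G\|\le\sqrt N+\sqrt n+t$ and $\min_{\|x\|=1}\|Gx\|\ge\sqrt N-\sqrt n-t$ fails with probability at most $e^{-t^2/2}$.
- **(G2)** A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- **(G3)** For a fixed matrix $S$, we have $E\|SG\|\le\|S\|_F+\sqrt n\,\|S\|$.
- **(G4)** If $n\ge2$ and $d:=N-n\ge4$, then with probability at least $1-2e^{-d}$ we have $\|G^+\|_F\le e\sqrt{12n/d}$ and $\|G^+\|\le e^2\sqrt N/d$.

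**Proof of Lemma 1.** Let $u_\omega=P_\omega g_\omega/\|P_\omega g_\omega\|$, with $u_\omega=0$ if $P_\omega g_\omega=0$. For every unit vector $e$,
$$E\langle e,u_\omega\rangle\le E\|P_\omega e\|\le r^{-1/2}.$$
By independence, $E\|\sum_{\mathcal R}u_\omega\|^2\le R+R^2/r$. Moving from $0$ to $z$ increases the median objective by at least $B\|z\|-\langle\sum_{\mathcal R}u_\omega,z\rangle$. So $0$ is the unique median whenever $\|\sum_{\mathcal R}u_\omega\|<B$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** Partition the workers into sets $X,Y,T$ of sizes $B,B,M$. The set $T$ is regular, and a fair coin decides which of $X$ and $Y$ is regular. That group holds a vector $\theta$, and the other group compresses a vector $\theta'$.

Suppose that $(\theta,\theta')$ is independent of the coin and exchangeable, conditionally on the matrices and on $y_T$. Then the coin remains fair given the matrices, $y_T$, and the vectors used by $X$ and by $Y$. These determine everything the master node sees. Conditionally on them,
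$$\|\hat z-\theta\|\ge\tfrac12\|\theta-\theta'\|\quad\text{with probability at least }\tfrac12.\tag{5}$$
The random regular vectors below are independent of the matrices, so averaging yields a fixed instance with the stated failure probability.

*Part 1.* Let all regular workers hold $\theta\sim N(0,\Lambda^2I)$. Since $Mk<p$, there is a unit vector $e\in\ker A_T$. Take $\theta'=\theta-2\langle\theta,e\rangle e$. This pair is exchangeable, and $\frac12\|\theta-\theta'\|$ has the law of $\Lambda|N(0,1)|$. Apply (5) with $\Lambda$ large.

*Part 2.* First let $X,Y,T$ use the vectors $-e,e,0$, for a unit vector $e$, as in the uncompressed argument [7]. The two possible means are $\pm(B/R)e$, and $s^2=BM/R^2$ in both cases. In one of them,
$$\|\hat z-\bar g\|^2\ge\frac BM s^2\quad\text{with probability at least }\tfrac12.\tag{6}$$
This proves part 2 when $r<6400$. Assume now that $r\ge6400$.

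Let $\theta\sim N(0,\Lambda^2I)$ with $\Lambda\ge1$. For $\omega\in T$, let $g_\omega=\theta+\xi_\omega$ with independent $\xi_\omega\sim N(0,I/p)$. Draw $\theta'$ independently from the conditional law of $\theta$ given the matrices and $y_T$. That law is Gaussian with covariance
$$\Sigma=\Big(\Lambda^{-2}I+p\sum_{\omega\in T}P_\omega\Big)^{-1},\qquad \operatorname{tr}\Sigma\ge\frac{p^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac r{2M}.$$

Let $b\ge r/(2M)$ be any number with $\Pr(\operatorname{tr}\Sigma\ge b)\ge1/2$. Conditionally, $\theta-\theta'\sim N(0,2\Sigma)$, so the Paley–Zygmund inequality gives $\|\theta-\theta'\|^2\ge\operatorname{tr}\Sigma$ with probability at least $1/12$. By (5), $\|\hat z-\theta\|^2\ge b/4$ with probability at least $1/48$.

By Markov's inequality, each of
$$s^2\le\frac{200M}R,\qquad \|\bar g-\theta\|^2\le\frac{200M}{R^2}$$
fails with probability at most $1/200$. Moreover, $200M/R^2\le200/M\le b/16$. Thus, with probability at least $1/100$,
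$$\|\hat z-\bar g\|^2\ge\frac b{16}\ge\frac{bR}{3200M}\,s^2.\tag{7}$$
Take $b=r/(2M)$ and use $R\ge M$. The stronger of (6) and (7) proves part 2.

*Part 3.* If $M\ge2r$ or $r<6400$, then $M-\delta\ge cM$ and part 2 suffices. Assume that neither holds.

By (G1), except with probability $We^{-k/2}$, all nonzero singular values of every $A_\omega$ are at least $\sqrt r-2\ge\sqrt r/2$. In that case $\sum_TP_\omega\preceq\frac4rA_T^\top A_T$. Let $d_j$ be the distance from column $j$ of $A_T$ to the span of the other columns. Then
$$\lim_{\Lambda\to\infty}\operatorname{tr}\Sigma\ge\frac r{4p}\operatorname{tr}(A_T^\top A_T)^{-1}=\frac r{4p}\sum_jd_j^{-2}\ge\frac{rp}{4\sum_jd_j^2}.$$
We have $Ed_j^2=(Mk-p+1)/k\le2(M-r)$. Hence $\sum_jd_j^2\le8p(M-r)$ with probability at least $3/4$. For large $\Lambda$ we may therefore take
$$b=\max\Big\{\frac r{2M},\ \frac r{64(M-r)}\Big\}$$
in (7). The inequalities $r>M/2$, $R\ge B+\delta$ and $M-r\le M-\delta$ give the claim. ∎

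## Appendix B: Analysis of the Median of Sketches

Under Assumption 1, a union of $C2^W$ events, each of probability at most $e^{-ck}$, has probability at most $e^{-c'k}$. We use this without further comment. Set $\eta:=2\sqrt{r/W}$.

**Lemma 5.** Under Assumption 1, the following hold for the Gaussian compressor with probability at least $1-e^{-ck}$. For all $U\subseteq\mathcal W$ and all unit vectors $e$,
$$\big|\,\|A_Ue\|-\sqrt{|U|}\,\big|\le2\sqrt r,\tag{8}$$
$$|U|-2\eta W\le\sum_{\omega\in U}\|A_\omega e\|\le|U|+\eta W,\tag{9}$$
$$\sum_{\omega\in\mathcal W}\big|\,\|A_\omega e\|^2-1\big|\le3\eta W\quad\text{if }\eta\le\tfrac1{100}.\tag{10}$$
Moreover,
$$\|n_{\mathcal R}\|\le2\sqrt W\,s,\qquad\sum_{\omega\in\mathcal R}\|n_\omega\|\le2Ws,\qquad\|A_{\mathcal R}^\top n_{\mathcal R}\|\le7\sqrt{rW}\,s.\tag{11}$$

*Proof.* Applying (G1) with $t=\sqrt k$ to every $U$ gives (8). It follows that
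$$-4\sqrt{r|U|}\le\|A_Ue\|^2-|U|\le4\sqrt{r|U|}+4r.\tag{12}$$
The upper bound in (9) follows from (8) and the Cauchy–Schwarz inequality. For the lower bound, apply (12) to the workers of $U$ with $\|A_\omega e\|<1$, for which $\|A_\omega e\|\ge\|A_\omega e\|^2$. For (10), apply (12) separately to the workers with $\|A_\omega e\|<1$ and to the others. The total is at most $(2\sqrt2\,\eta+\eta^2)W\le3\eta W$.

For (11), put $v_\omega=g_\omega-\bar g$ for $\omega\in\mathcal R$, and omit workers with $v_\omega=0$. Then $n_\omega=A_\omega v_\omega$. Let $\ell_\omega=\|n_\omega\|/\|v_\omega\|$. The quantity $(\sum(\ell_\omega-1)^2)^{1/2}$ is $k^{-1/2}$-Lipschitz in the underlying standard Gaussians. Its second moment is at most $\sum E(\ell_\omega^2-1)^2\le2W/k$. By (G2), it is at most $1$ except with probability $e^{-ck}$. In that case every $\ell_\omega\le2$, which gives the first two bounds, and $\sum(\ell_\omega^2-1)^2\le9$.

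Write $A_\omega^\top n_\omega=\ell_\omega^2v_\omega+\zeta_\omega$. Given $n_{\mathcal R}$, the $\zeta_\omega$ are independent centered Gaussians with covariances at most $\|n_\omega\|^2I/k$. Since $\sum v_\omega=0$, we have
$$\Big\|\sum\ell_\omega^2v_\omega\Big\|=\Big\|\sum(\ell_\omega^2-1)v_\omega\Big\|\le3\sqrt W\,s.$$
By (G2), $\|\sum\zeta_\omega\|\le2\sqrt r\,\|n_{\mathcal R}\|\le4\sqrt{rW}\,s$ except with probability $e^{-p/2}$. ∎

**Lemma 6.** On the event of Lemma 5, let $U$ satisfy $M_U:=|U\cap\mathcal R|-|U\cap\mathcal B|>3\eta W$. Then
$$\|\operatorname{med}(U)-\bar g\|\le\frac{4Ws}{M_U-3\eta W}.$$

*Proof.* Let $x=\operatorname{med}(U)-\bar g$. Optimality and the triangle inequality give
$$0\ge\sum_{\omega\in U}\big(\|n_\omega-A_\omega x\|-\|n_\omega\|\big)\ge\sum_{U\cap\mathcal R}\big(\|A_\omega x\|-2\|n_\omega\|\big)-\sum_{U\cap\mathcal B}\|A_\omega x\|.$$
By (9) and (11), the right side is at least $(M_U-3\eta W)\|x\|-4Ws$. ∎

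From now on, $\chi_\omega=1$ for $\omega\in\mathcal R$ and $\chi_\omega=-1$ for $\omega\in\mathcal B$.

**Proof of Theorem 2.** Part 1 is Lemma 6 with $U=\mathcal W$, since $3\eta W\le M/2$.

For part 2, write $A_{\mathcal W}=[a,A']$, where $a$ is the first column and has blocks $a_\omega$. Let $v$ be the unit vector with blocks $-\chi_\omega a_\omega/\|a\|$. Set
$$x'=A'^\top v/\|A'^\top v\|,\qquad x=(1,x').$$
Given $a$, the vector $A'^\top v$ is independent of $(I-vv^\top)A'$. Hence we may write $A'x'=\|A'^\top v\|v+(I-vv^\top)\xi$, where $\xi\sim N(0,I/k)$ is independent of $a$ and $A'^\top v$. Therefore
$$A_\omega x=(1-\chi_\omega\beta_k)a_\omega+\xi_\omega,\qquad\beta_k:=\frac{\|A'^\top v\|-\langle v,\xi\rangle}{\|a\|}.$$

As $k\to\infty$, the law of large numbers gives $\beta_k\to\beta:=\sqrt{r/W}\le1$ in probability. Put $\psi_\pm=\sqrt{1+(1\pm\beta)^2}$. Then $\|A_\omega x\|$ tends to $\psi_+$ on $\mathcal B$ and to $\psi_-$ on $\mathcal R$. We have
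$$\frac{\psi_+-\psi_-}{\psi_++\psi_-}=\frac{4\beta}{(\psi_++\psi_-)^2}\ge\frac\beta3>\frac MW,$$
so $B\psi_+>R\psi_-$. With probability tending to one, $\sum_{\mathcal B}\|A_\omega x\|>\sum_{\mathcal R}\|A_\omega x\|$.

Let the regular workers hold $0$, and let the Byzantine workers send $\Lambda A_\omega x$. The objective is smaller at $\Lambda x$ than at $0$. Its closed set of minimizers thus excludes $0$, and this set scales linearly with $\Lambda$. Let $\Lambda\to\infty$. ∎

## Appendix C: Analysis of TRIAD

**Proof of Lemma 2.** Work on the event of Lemma 5. The condition $r\le c_0W$ means $\eta\le1/100$. Suppose that $D:=\|\bar g-z_0\|>80s$, and let $e=(\bar g-z_0)/D$.

*The two groups pull in opposite directions.* For $\omega\in\mathcal R$, the residual at $z_0$ is $DA_\omega e+n_\omega$. By (1),
$$D\langle u_\omega,A_\omega e\rangle=\|DA_\omega e+n_\omega\|-\langle u_\omega,n_\omega\rangle\ge D\|A_\omega e\|-2\|n_\omega\|.$$
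Summing, and using (9) and (11),
$$\sum_{\omega\in\mathcal R}\langle A_\omega^\top u_\omega,e\rangle\ge R-2\eta W-\frac{4Ws}D\ge0.43W.$$
All forces sum to zero, so the sum over $\mathcal B$ is the negative of the sum over $\mathcal R$. Hence
$$\|\Phi\chi\|\ge\langle\Phi\chi,e\rangle\ge0.86W.\tag{13}$$

*There is room for only one such direction.* Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\Phi^\top\Phi$, and let $V=[v_1,v_2]$ contain corresponding orthonormal left singular vectors of $\Phi$. Since $\|u_\omega\|\le1$,
$$\lambda_1+\lambda_2=\sum_\omega\|V^\top A_\omega^\top u_\omega\|^2\le\sum_\omega\|A_\omega V\|^2.$$
Put $q_\omega(v)=\big|\|A_\omega v\|^2-1\big|$ and $v_\pm=(v_1\pm v_2)/\sqrt2$. By polarization, $|\langle A_\omega v_1,A_\omega v_2\rangle|\le\frac12(q_\omega(v_+)+q_\omega(v_-))$. Bounding the largest eigenvalue of the $2\times2$ Gram matrix gives
$$\|A_\omega V\|^2\le1+q_\omega(v_1)+q_\omega(v_2)+\tfrac12\big(q_\omega(v_+)+q_\omega(v_-)\big).$$
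By (10),
$$\lambda_1+\lambda_2\le(1+9\eta)W\le1.09W.\tag{14}$$

*The eigenvector separates the groups.* Let $\vartheta=\langle w,\chi\rangle^2/W\in[0,1]$. Then
$$\frac{\|\Phi\chi\|^2}W\le\vartheta\lambda_1+(1-\vartheta)\lambda_2\le\max\{\vartheta,\tfrac12\}(\lambda_1+\lambda_2).$$
By (13) and (14), $\max\{\vartheta,\frac12\}\ge0.86^2/1.09>2/3$. Hence $\vartheta>2/3$.

Changing the sign of $w$ only exchanges $z_+$ and $z_-$, so assume $\langle w,\chi\rangle>0$. Let $N$ count the workers with $w_\omega\chi_\omega>0$. Since $\langle w,\chi\rangle\le\sqrt N$, we have $N>2W/3$. Let $U=\{\omega:w_\omega>0\}$. The regular workers outside $U$ and the Byzantine workers inside $U$ number at most $W-N$ in total. Thus $M_U\ge R-W/3\ge W/6$, and Lemma 6 gives
$$\|z_+-\bar g\|\le\frac{4s}{1/6-3/100}\le80s.\qquad∎$$

The next lemma prepares the proof of Lemma 3. For a nearly square Gaussian matrix, (G4) bounds the pseudoinverse by $C\sqrt N/d$. On a fixed subspace of dimension $d$, the pseudoinverse is much smaller.

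**Lemma 7.** Let $G$ be an $N\times n$ standard Gaussian matrix with $n\ge2$ and $d=N-n\ge4$. Let $\mathcal E\subseteq\mathbb R^N$ be a fixed subspace of dimension at most $d$. With probability at least $1-4e^{-d/2}$, we have $\|G^+y\|\le C\|y\|/\sqrt d$ for all $y\in\mathcal E$.

*Proof.* If $d\ge N/16$, the spectral bound in (G4) suffices. Otherwise, enlarge $\mathcal E$ to dimension $d$. The law of $G$ is invariant under rotations of $\mathbb R^N$. We may therefore replace $\mathcal E$ by the range of an independent $N\times d$ standard Gaussian matrix $H$.

By (G1), $\|Hx\|\ge(\sqrt N-2\sqrt d)\|x\|\ge\frac12\sqrt N\|x\|$ for all $x$, except with probability $e^{-d/2}$. By (G2)–(G4),
$$\|G^+H\|\le\|G^+\|_F+2\sqrt d\,\|G^+\|\le C\sqrt{N/d},$$
except with probability $e^{-d/2}+2e^{-d}$. Dividing the two estimates proves the claim. ∎

**Proof of Lemma 3.** Fix $T$, and let $b=|T\cap\mathcal B|$ and $d=(|T|-r)k$. Then $d\ge(b+1)k$.

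The regular errors depend on the matrices, so we first isolate that dependence. Let $\mathcal V$ be the span of $\{g_\omega-\bar g:\omega\in\mathcal R\}$, of dimension $\nu\le W$. In an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$, write
$$A_T=[A',A''],\qquad\operatorname{ls}(T)-\bar g=(x',x'').$$
Condition on $A'$. This fixes the regular blocks of $n_T$ and leaves $A''$ Gaussian. Whatever the Byzantine workers send, $n_T$ lies in a fixed subspace $\mathcal E_0$ of dimension at most $bk+1\le d$.

Let $\Pi$ project onto the orthogonal complement of the range of $A'$. Eliminating $x'$ from the least squares problem gives
$$x''=(\Pi A'')^+\Pi n_T,\qquad x'=(A')^+(n_T-A''x'').$$
As a map into the range of $\Pi$, the matrix $\sqrt k\,\Pi A''$ is standard Gaussian of size $(|T|k-\nu)\times(p-\nu)$. Its two dimensions differ by $d$. Lemma 7 with $\mathcal E=\Pi\mathcal E_0$ gives, except with probability $4e^{-k/2}$,
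$$\|x''\|\le C\sqrt{k/d}\,\|n_T\|=\frac{C\|n_T\|}{\sqrt{|T|-r}}.$$

If $\nu=0$, we are done. Otherwise, by (G1) and Assumption 1, the smallest singular value of $A'$ is at least $\frac12\sqrt{|T|}$ except with probability $e^{-ck}$. By (8), $\|A''\|\le3\sqrt{|T|}$. Thus
$$\|x'\|\le\frac{2\|n_T\|}{\sqrt{|T|}}+6\|x''\|.$$
A union bound over $T$ completes the proof. ∎

**Proof of Theorem 3.** Work on the events of Lemmas 3 and 5, and of Lemma 2 when it applies. Let $m:=M-r\ge1$, and set
$$\rho:=\max\{166,\,4C_1\}\,s\sqrt{W/m}.$$

*Step 1: the list contains a good point.* We show that some $z^\circ\in\mathcal L$, with $x:=z^\circ-\bar g$, satisfies
$$\|x\|\le\rho,\qquad\|y_{\mathcal R}-A_{\mathcal R}z^\circ\|^2\le\frac{m\rho^2}4,\qquad\|A_Ux\|^2\le(m+|U|)\rho^2\ \text{ for all }U\subseteq\mathcal B.\tag{15}$$

If $r\le c_0W$, take the point given by Lemma 2. Then $\|x\|\le80s$, and $\|A_{\mathcal W}x\|\le81\sqrt W\,s$ by (8). By (11), the regular residual has norm at most $83\sqrt W\,s$. These bounds give (15).

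If $r>c_0W$, take $z^\circ=\operatorname{ls}(\mathcal R)$. Since $R-r\ge m$, Lemma 3 and (11) give $\|x\|\le\rho/2$. The regular residual has norm at most $\|n_{\mathcal R}\|\le2\sqrt W\,s$. Finally, $x$ is independent of the Byzantine workers' matrices. By (G2), $\|A_\omega x\|\le2\|x\|$ for all $\omega\in\mathcal B$, except with probability $We^{-k/2}$. Again (15) holds.

*Step 2: the good point beats every distant point.* Let $\|z'-z^\circ\|>K\rho$, so that the duel has tolerance $\tau>\rho$. By (15), fewer than $m/4$ regular workers lie outside $S(z^\circ)$. Since $R=(W+r+m)/2$, the point $z^\circ$ is plausible. If $z'$ is not plausible, $z^\circ$ wins.

Otherwise, $S(z')$ contains more than $(W+r)/2-B=r+m/2$ regular workers. So $T:=S(z^\circ)\cap S(z')$ contains more than $r+m/4$ of them. With $b=|T\cap\mathcal B|$, we obtain
$$|T\cap\mathcal R|\ge r+1,\qquad|T|-r\ge\frac{m+b}4.$$
Each $\omega\in T$ satisfies $\|n_\omega\|\le\tau+\|A_\omega x\|$. Using (11) for the regular members and (15) for the Byzantine ones,
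$$\|n_T\|^2\le4Ws^2+2b\tau^2+2(m+b)\rho^2\le4(m+b)\tau^2.$$
Lemma 3 gives $\|\operatorname{ls}(T)-\bar g\|\le4C_1\tau$. Therefore
$$\|\operatorname{ls}(T)-z^\circ\|\le(4C_1+1)\tau<\tfrac12K\tau=\tfrac12\|z'-z^\circ\|,$$
and $z^\circ$ wins in this case too.

*Step 3: selection.* By Step 2, $\operatorname{rad}(\hat z)\le\operatorname{rad}(z^\circ)\le K\rho$. At least one of $\hat z$ and $z^\circ$ fails to beat the other, so $\|\hat z-z^\circ\|\le K\rho$. Hence $\|\hat z-\bar g\|\le(K+1)\rho$. Since $m\ge(M-\delta)/2$, this proves (3).

*Step 4: refit.* If $B+r>W/100$, then (3) already implies (4). Otherwise, (3) gives $\|\hat z-\bar g\|\le Cs$ before the refit. The set $S$ has $R$ members and the smallest residuals, so by (8) and (11),
$$\|y_S-A_S\hat z\|\le\|y_{\mathcal R}-A_{\mathcal R}\hat z\|\le C\sqrt W\,s.$$
By (8) again, $\|n_S\|\le C\sqrt W\,s$. The normal equations read
$$A_S^\top A_S(\operatorname{ls}(S)-\bar g)=A_{\mathcal R}^\top n_{\mathcal R}-A_{\mathcal R\setminus S}^\top n_{\mathcal R\setminus S}+A_{S\setminus\mathcal R}^\top n_{S\setminus\mathcal R}.$$
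Both set differences have at most $B$ members. By (8) and (11), the right side has norm at most $C(\sqrt B+\sqrt r)\sqrt W\,s$. Also by (8), $A_S^\top A_S\succeq(W/4)I$. Thus $\|\operatorname{ls}(S)-\bar g\|^2\le C(B+r)s^2/W$, which implies (4). ∎

**Proof of Theorem 5.** The matrices of a round are independent of the current iterate. By Assumption 3 and a union bound, with probability at least $1-te^{-ck}$ we have $\|\hat z^j-\nabla f(x^j)\|\le\sqrt\kappa\,\sigma$ for all $j<t$. For $\gamma\le1/L$, an exact gradient step contracts the distance to $x^*$ by the factor $1-\gamma\mu$. Hence
$$\|x^{j+1}-x^*\|\le(1-\gamma\mu)\|x^j-x^*\|+\gamma\mu\sqrt{\Delta_2}.$$
By convexity of the square,
$$\|x^{j+1}-x^*\|^2\le(1-\gamma\mu)\|x^j-x^*\|^2+\gamma\mu\Delta_2.$$
Iterating proves the claim. ∎

## Appendix D: Three Bits of Feedback

**Proof of Theorem 4.** Lemma 2 requires only $B<W/2$ and $r\le c_0W$. It provides $z^\circ\in\mathcal L$ with $\|z^\circ-\bar g\|\le80s$, so
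$$\sum_{\omega\in\mathcal R}\|g_\omega-z^\circ\|^2=R\big(s^2+\|z^\circ-\bar g\|^2\big)\le6401\,Ws^2.$$
Let $z'\in\mathcal L$ be at distance $D>227s\sqrt{W/M}$ from $z^\circ$. A regular worker can vote for $z'$ only if $\|g_\omega-z^\circ\|\ge D/2$. The number of such workers is at most $25604\,Ws^2/D^2<M/2$. Thus $z^\circ$ receives more than $R-M/2=W/2$ votes and beats $z'$.

As in Step 3 above, $\|\hat z-z^\circ\|\le227s\sqrt{W/M}$. This gives (3) with denominator $M$. Step 4 applies unchanged and gives (4) with denominator $M$. ∎
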